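\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\title{Approximating the Smallest Agreeable Set\\ When Items Are Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of items is \emph{agreeable} if no agent prefers its complement to it. With $n$ agents and $m$ items, the best polynomial time approximation ratio for the smallest agreeable set is known to be $\Theta(\ln n)$ for additive utilities (unless P${}={}$NP) and $\Theta(m/\ln m)$ for monotonic utilities given by a value oracle. We determine what happens for standard classes between these extremes, allowing randomized algorithms with a value oracle. For gross substitutes utilities and any constant number of agents, the best ratio is $\Theta(\sqrt{m/\ln m})$, and the ratio $O(\sqrt m+\ln n)$ is achievable for any number of agents. For matroid rank utilities, the best ratio as a function of $n$ is $(1+o(1))\sqrt n$. For submodular utilities, the problem is as hard to approximate as in general. All of our lower bounds are unconditional.
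\end{abstract}

\section{Introduction}

A group that shares a collection of items, such as the equipment for an expedition, may have room for only a few of them. Its members need not agree on which items matter, so one looks for a modest guarantee that can be offered to all of them at once. Suksompong \cite{Suk16} proposed that the chosen set be \emph{agreeable}: every agent should find it at least as good as the set of items left behind. He showed that for $n$ agents with monotonic preferences over $m$ items, there is always an agreeable set of size at most $\lfloor (m+n)/2\rfloor$. Algorithms that attain this bound in various special cases were given by him, by Goldberg et al.~\cite{GHIMS22}, and by Haviv \cite{Hav24}, while Gourv\`es \cite{Gou19} studied a variant in which a matroid restricts the sets that may be chosen.

Manurangsi and Suksompong \cite{MS17} asked how well one can approximate the \emph{smallest} agreeable set of a given instance. For additive utilities, they obtained the ratio $O(\ln n)$ and showed that $(1-\delta)\ln n$ is NP-hard to achieve for every constant $\delta>0$. For arbitrary monotonic utilities given by a value oracle, they obtained the ratio $O(m\ln\ln m/\ln m)$ and showed that $o(m/\ln m)$ is out of reach with polynomially many queries. The journal version of their work closes the latter gap with an $O(m/\ln m)$-approximation \cite{MS19}.

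These two answers are very far apart, and neither says much about the most common reason for additivity to fail, which is that items can replace one another. A second tent is worth less than the first. The standard models of this effect are gross substitutes utilities \cite{KC82} and, more generally, submodular utilities \cite{LLN06}. Matroid rank utilities, a subclass of gross substitutes, are particularly well behaved in fair division \cite{BEF21}. It is natural to hope that the logarithmic ratio extends to these classes. The additive problem is a covering problem, and logarithmic guarantees for covering survive the passage to submodular functions with polynomially bounded integer values \cite{Wol82}. To our knowledge, however, no bounds specific to any of these classes were known.

In this paper, we show that the logarithmic ratio extends to none of them, and we give algorithms that match or nearly match our lower bounds. The reason for the difficulty is that an agent can be satisfied in two ways, by making the chosen set valuable or by making the remaining set poor. Under additivity these are the same task. With substitutes they are not, and a small set whose removal harms the remainder can be very hard to find.

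In Section~\ref{sec:gs}, we consider gross substitutes utilities. For any constant number of agents, we give a randomized polynomial time algorithm with ratio $O(\sqrt{m/\ln m})$, and we show that this is optimal even for one agent. For one agent we also identify the leading constant: if the number of queries $Q$ is superpolynomial and subexponential in $m$, then the best ratio is
\[
(1+o(1))\sqrt{\frac{m}{2\ln Q}}.
\]
For an arbitrary number of agents, a different randomized algorithm achieves the ratio $O(\sqrt m+\ln n)$. When $n$ is polynomial in $m$, this is within a factor $O(\sqrt{\ln m})$ of our lower bound.

Next, in Section~\ref{sec:matroid}, we turn to matroid rank utilities and determine the best ratio as a function of the number of agents. We give a deterministic polynomial time algorithm with ratio $(1+o(1))\sqrt n$. On the other hand, for every fixed $n$, any algorithm with ratio $\sqrt n$ must make $2^{\Omega(m)}$ queries. Thus the dependence on $n$ jumps from logarithmic to polynomial even when all marginal values are $0$ or $1$.

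Finally, in Section~\ref{sec:sub}, we observe that the general lower bound of \cite{MS17} can be made submodular. Our algorithms therefore cannot be extended from gross substitutes to submodular utilities.

Technically, the closest earlier work is that of Svitkina and Fleischer \cite{SF11}, who established the ratio $\Theta(\sqrt{m/\ln m})$ for several submodular minimization problems. Our lower bounds in Sections~\ref{sec:gs} and~\ref{sec:matroid} are built around a pair of nearly indistinguishable rank functions of the kind used by them and by Goemans et al.~\cite{GHIM09}. Their algorithms do not apply to agreeability, which compares two submodular functions and must hold exactly. Indeed, by Section~\ref{sec:sub}, submodularity alone cannot give a square root ratio here. Our algorithms for gross substitutes rest instead on two structural properties of agreeable sets (Lemmas~\ref{lem:recover} and~\ref{lem:hit}). The related problem of deleting few elements so as to lower the rank of one matroid has been studied for particular classes of matroids \cite{JV15,CXZ26}.

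\section{Preliminaries}

There are $n$ agents and a set $S$ of $m$ items. We write $X+y$ and $X-y$ for $X\cup\{y\}$ and $X\setminus\{y\}$, and $w(X)=\sum_{y\in X}w_y$ for $w\in\mathbb R^S$. Agent $i$ has a utility function $u_i:2^S\to\mathbb R_{\ge0}$. Throughout, utilities are monotonic and satisfy $u_i(\emptyset)=0$.

\begin{definition}
A set $T\subseteq S$ is \emph{agreeable to agent $i$} if $u_i(T)\ge u_i(S\setminus T)$, and \emph{agreeable} if this holds for every $i$. The minimum size of an agreeable set is denoted by $\OPT$.
\end{definition}

By monotonicity, a superset of a set that is agreeable to an agent is also agreeable to her. As in \cite{MS17}, a \emph{query} specifies a set $T$ and returns $u_1(T),\dots,u_n(T)$. An algorithm has \emph{ratio} $\alpha$ on a class of instances if, on each of them, it always outputs an agreeable set and the expected size of this set is at most $\alpha\cdot\OPT$. Our algorithms first test the empty set, so we assume that $\OPT\ge1$ when analyzing them.

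A utility $u$ is \emph{submodular} if $u(X+y)-u(X)\ge u(Y+y)-u(Y)$ whenever $X\subseteq Y$ and $y\notin Y$. It is a \emph{matroid rank} utility if it is the rank function of a matroid on $S$.

\begin{definition}[\cite{KC82}]
A set $X$ is \emph{demanded} at prices $p\in\mathbb R^S$ if it maximizes $u(X)-p(X)$. The utility $u$ is a \emph{gross substitutes} utility if, whenever $X$ is demanded at $p$ and $p'\ge p$, some set demanded at $p'$ contains $\{y\in X:p'_y=p_y\}$.
\end{definition}

This class contains all additive and all matroid rank utilities (see, e.g., \cite{PL17}). It is immediate from the definition that the class is closed under positive scaling, under adding an additive function, and under introducing \emph{null} items, whose presence never affects the utility. We will use the following exchange properties.

\begin{lemma}[\cite{FY03,MuSh18}]\label{lem:exchange}
Let $u$ be a gross substitutes utility and let $X,Y\subseteq S$.
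\begin{enumerate}
\item[(a)] If $|X|<|Y|$, then some $y\in Y\setminus X$ satisfies $u(X)+u(Y)\le u(X+y)+u(Y-y)$.
\item[(b)] If $|X|=|Y|$ and $x\in X\setminus Y$, then some $y\in Y\setminus X$ satisfies $u(X)+u(Y)\le u(X-x+y)+u(Y+x-y)$.
\end{enumerate}
\end{lemma}

Our lower bounds use the usual indistinguishability argument \cite{SF11,MS17}. Like all lower bounds in this paper, it applies to adaptive randomized algorithms with unlimited computation.

\begin{lemma}\label{lem:hide}
Let $\mathcal I_0$ be an instance with optimum at least $K$, and let $\mathcal I$ be a random instance on the same agents and items whose optimum is always at most $k$. Suppose that each fixed query is answered differently in $\mathcal I_0$ and $\mathcal I$ with probability at most $\eta$. Then, on any class containing these instances, an algorithm that makes at most $Q$ queries has ratio at least $(1-Q\eta)K/k$.
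\end{lemma}

\begin{proof}
Fix the random bits of the algorithm. On $\mathcal I_0$, it makes at most $Q$ queries and outputs a set of size at least $K$. With probability at least $1-Q\eta$, all of these queries have the same answers in $\mathcal I$, and then the output on $\mathcal I$ is the same. Averaging over the random bits, we find a value of $\mathcal I$ on which the expected output size is at least $(1-Q\eta)K$.
\end{proof}

\section{Gross Substitutes Utilities}\label{sec:gs}

In this section, all utilities are gross substitutes utilities. We begin with some notation. For such a utility $u$ and an integer $t\ge0$, let
\[
u^t(X)=\max\{u(Y):Y\subseteq X,\ |Y|\le t\}.
\]
We call a set $Y$ attaining this maximum a \emph{best $t$-subset} of $X$; it may have fewer than $t$ items. For $t\ge1$, let
\[
\delta_t(X)=u^t(X)-u^{t-1}(X)\qquad\text{and}\qquad V^t(X)=\{y\in S:u^t(X+y)>u^t(X)\}.
\]
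Thus $u(X)=\sum_{t\ge1}\delta_t(X)$, and $V^t(X)$ consists of the items that would improve the best $t$-subset of $X$. If $u$ is additive, then $\delta_t(X)$ is the value of the $t$-th best item of $X$. Part (c) of the next lemma says that these numbers behave in general as they do in the additive case. The lemma is a routine consequence of Lemma~\ref{lem:exchange}, and we prove it in Appendix~\ref{app:gs}.

\begin{lemma}\label{lem:gs}
Let $u$ be a gross substitutes utility, $X\subseteq S$, $y\in S$, and $t\ge1$.
\begin{enumerate}
\item[(a)] A best $t$-subset of $X$ can be computed in polynomial time.
\item[(b)] The function $u^t$ is submodular. In particular, so is $u=u^m$.
\item[(c)] We have $\delta_{t+1}(X+y)\le\delta_t(X)\le\delta_t(X+y)$ and $\delta_{t+1}(X)\le\delta_t(X)$.
\end{enumerate}
\end{lemma}

By (a), we can compute $V^t(X)$ in polynomial time. By (b), the set $V^t(X)$ can only shrink as $X$ grows, and
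\begin{equation}\label{eq:span}
Y\cap V^t(X)=\emptyset\quad\Longrightarrow\quad u^t(Y)\le u^t(X\cup Y)=u^t(X).
\end{equation}
Moreover, an item whose removal from $X$ lowers $u^t(X)$ belongs to every best $t$-subset of $X$, so
\begin{equation}\label{eq:essential}
|\{y\in X:u^t(X-y)<u^t(X)\}|\le t.
\end{equation}

Our first algorithm trades running time against the approximation ratio.

\begin{theorem}\label{thm:few}
For gross substitutes utilities and any positive integer $L$, there is a randomized algorithm with running time $e^L\poly(n,m)$ and ratio at most $\sqrt{nm/L}+5n$. When $n=1$, its ratio is at most $\sqrt{m/(2L)}+6$.
\end{theorem}

For constant $n$, taking $L=\Theta(\ln m)$ gives the ratio $O(\sqrt{m/\ln m})$ in polynomial time.

The algorithm makes no attempt to guess an optimal set. It guesses a set that is \emph{disjoint} from one, an idea also used for the nearest codeword problem \cite{BK02}. The following lemma turns any such guess into an agreeable set.

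\begin{lemma}\label{lem:recover}
Suppose that a set $A$ of size $k\ge 1$ is agreeable to an agent with gross substitutes utility $u$. Let $G$ be a best $2k$-subset of $S$, and let $R\subseteq S\setminus A$. Then $T=G\cup V^k(R)$ is agreeable to this agent.
\end{lemma}

\begin{proof}
Let $U=S\setminus T$. By \eqref{eq:span}, we have $u^k(U)\le u^k(R)\le u^k(S\setminus A)$. Repeated application of Lemma~\ref{lem:gs}(c) gives $\delta_t(U)\le\delta_t(S)$ and $\delta_t(S\setminus A)\ge\delta_{t+k}(S)$ for every $t$. Hence
\begin{align*}
u(U)&\le u^k(S\setminus A)+\sum_{t>k}\delta_t(S),\\
u(S\setminus A)&\ge u^k(S\setminus A)+\sum_{t>2k}\delta_t(S).
\end{align*}
Subtracting, we obtain $u(U)\le u(S\setminus A)+u^{2k}(S)-u^k(S)$. Since $A$ is agreeable, $u(S\setminus A)\le u(A)\le u^k(S)$. It follows that $u(U)\le u^{2k}(S)=u(G)\le u(T)$.
\end{proof}

It remains to see that $V^k(R)$ is small when $R$ is random. The computation is the one behind the sampling lemmas of \cite{Cla95,KKT95,GW01}.

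\begin{proof}[Proof of Theorem~\ref{thm:few}]
We treat each agent separately. For each $k\in\{1,\dots,m\}$, we perform $\lceil e^L(m+1)\ln(2nm)\rceil$ independent trials. In a trial, we form $R$ by including each item independently with probability $p=L/(k+L)$, and we take the set $G\cup V^k(R)$ of Lemma~\ref{lem:recover} as a candidate. We also take as candidates an arbitrary set of size $\lfloor m/2\rfloor$ and its complement, at least one of which is agreeable to the agent. We keep the smallest candidate that is agreeable to her. The output is the union of the $n$ sets that we keep. It is always agreeable, and the running time is as claimed.

Let $A$ be an optimal agreeable set, and consider a trial with $k=|A|$. The event $R\cap A=\emptyset$ has probability $(1+L/k)^{-k}\ge e^{-L}$. Condition on this event. For $y\in S\setminus A$, let $D_y$ be the event that $y\in V^k(R-y)$, which is independent of whether $y\in R$. By \eqref{eq:essential}, at most $k$ items $y\in R$ satisfy $D_y$, so $p\sum_{y\notin A}\Pr[D_y]\le k$. An item $y$ lies in $V^k(R)$ exactly when $D_y$ holds and $y\notin R$. Therefore
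\[
\mu:=\Ex\bigl[|V^k(R)\setminus A|\bigr]=(1-p)\sum_{y\notin A}\Pr[D_y]\le\frac{1-p}{p}\cdot k=\frac{k^2}{L}.
\]
By Markov's inequality, $|V^k(R)\setminus A|<\mu+1$ with conditional probability at least $1/(\mu+1)\ge1/(m+1)$. In that case the candidate has size at most $2k+k+\mu+1\le4k+k^2/L$, and it is agreeable to the agent by Lemma~\ref{lem:recover}.

Each trial thus succeeds with probability at least $e^{-L}/(m+1)$. With probability at least $1-1/m$, every agent has a successful trial, and the output then has size at most
\[
\min\left\{m,\ 4nk+\frac{nk^2}{L}\right\}\le4nk+k\sqrt{\frac{nm}{L}},
\]
where we used $\min\{a,b\}\le\sqrt{ab}$. The failure event adds at most $1\le k$ to the expected size, which proves the first bound. If $n=1$, the output never has more than $(m+1)/2$ items. The same calculation then gives the ratio $\sqrt{(m+1)/(2L)}+5\le\sqrt{m/(2L)}+6$.
\end{proof}

Treating the agents separately is wasteful when there are many of them. Our next result shows that, for the price of a factor $O(\sqrt{\ln m})$, the dependence on $n$ can be reduced to an additive logarithm.

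\begin{theorem}\label{thm:many}
For gross substitutes utilities and any number of agents, there is a randomized algorithm with running time $\poly(n,m)$ and ratio $O(\sqrt m+\ln n)$.
\end{theorem}

The main step is to learn something from a set that is rejected. We show that every small agreeable set must either improve on the rejected set or take one of a few specific items out of its complement.

\begin{lemma}\label{lem:hit}
Suppose that $T$ is not agreeable to an agent with gross substitutes utility $u$, and let $k\ge1$. Let $V=V^{2k}(T)$, and let $Z$ be a best $2k$-subset of $S\setminus(T\cup V)$. Then every set of size at most $k$ that is agreeable to this agent intersects $V\cup Z$.
\end{lemma}

\begin{proof}
Suppose that $A$ is such a set and is disjoint from $V\cup Z$. Let $W=S\setminus V$, which contains both $T$ and $A$, and let $\alpha=\delta_{2k}(W)$. By \eqref{eq:span} and Lemma~\ref{lem:gs}(c),
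\[
u(T)\ge u^{2k}(T)\ge u^{2k}(W)\ge u^k(W)+k\alpha\ge u(A)+k\alpha.
\]
Since $Z$ is a best $2k$-subset of $W\setminus T$, every $y\in A\setminus T$ satisfies
\[
u(Z+y)-u(Z)\le\delta_{2k+1}(W\setminus T)\le\delta_{2k+1}(W)\le\alpha.
\]
Now $Z\subseteq S\setminus(T\cup A)$, so submodularity yields
\[
u(S\setminus T)\le u(S\setminus(T\cup A))+\sum_{y\in A\setminus T}\bigl(u(Z+y)-u(Z)\bigr)\le u(S\setminus A)+k\alpha.
\]
As $u(S\setminus A)\le u(A)$, we conclude that $u(S\setminus T)\le u(T)$, a contradiction.
\end{proof}

To control the sets $V$ of all agents at once, we need a sampling lemma with an exponential tail; compare \cite{GW01}.

\begin{lemma}\label{lem:tail}
Let $u$ be a gross substitutes utility, let $s,t$ be positive integers, and let $0<\varepsilon\le1$. If $R$ is the set of items obtained in $2s$ independent draws from a distribution $\pi$ on $S$, then
\[
\Pr\bigl[\pi(V^t(R))>\varepsilon\bigr]\le\exp\left(\frac t2-\frac{\varepsilon s}{4}\right).
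\]
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_{2s}$ be the draws and $R_j=\{y_1,\dots,y_j\}$. Let $I_j$ be the indicator of the event $y_j\in V^t(R_{j-1})$, and let $J=I_{s+1}+\dots+I_{2s}$.

We first expose the draws backwards. For $j>s$, condition on the multiset of the first $j$ draws and on $y_{j+1},\dots,y_{2s}$. This determines $I_{j+1},\dots,I_{2s}$, and it leaves $y_j$ a uniformly random member of the multiset. By \eqref{eq:essential}, the conditional probability that $I_j=1$ is at most $t/j\le t/s$. Hence $\Ex[2^J]\le(1+t/s)^s\le e^t$.

We now expose them forwards. Let $B_j$ be the indicator of the event $\pi(V^t(R_j))>\varepsilon$. Since $B_j$ is nonincreasing in $j$, we have $B_{2s}2^{-J}\le\prod_{j=s+1}^{2s}B_{j-1}2^{-I_j}$. Given $y_1,\dots,y_{j-1}$, the factor with index $j$ has expectation at most $1-\varepsilon/2$. Hence $\Ex[B_{2s}2^{-J}]\le e^{-\varepsilon s/2}$.

By the Cauchy--Schwarz inequality, $\Ex[B_{2s}]^2\le\Ex[2^J]\cdot\Ex[B_{2s}2^{-J}]\le e^{t-\varepsilon s/2}$.
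\end{proof}

We combine the two lemmas by the reweighting method of Clarkson \cite{Cla95} and of Br\"onnimann and Goodrich \cite{BG95}.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
For each $k\in\{1,\dots,m\}$, we run the following procedure. Let $s=\lceil16k(k+\ln(2n))\rceil$, give every item $y$ the weight $w_y=1$, and perform at most $\lceil2m(6k\ln m+1)\rceil$ rounds of the following form.
\begin{enumerate}
\item Let $H=\{y:w_y\ge w(S)/(8k^2)\}$. Let $R$ be the set obtained in $2s$ independent draws with probabilities proportional to $w$, and let $T=H\cup R$.
\item If $T$ is agreeable, record it and stop the procedure.
\item Otherwise, choose an agent to whom $T$ is not agreeable, and compute her sets $V$ and $Z$ from Lemma~\ref{lem:hit}. If $w(V\cup Z)\le w(S)/(2k)$, double the weight of every item in $V\cup Z$.
\end{enumerate}
We output the smallest among $S$ and the recorded sets. The number of rounds and the bit lengths of the weights are polynomial, and so is the running time.

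Let $A$ be an optimal agreeable set, and consider the procedure with $k=|A|$. By Lemma~\ref{lem:hit}, every doubling affects an item of $A$. After $q$ doublings, we therefore have
\[
2^{q/k}\le w(A)\le w(S)\le m\left(1+\frac1{2k}\right)^q\le me^{q/(2k)},
\]
which implies that $q\le6k\ln m$.

Now apply Lemma~\ref{lem:tail} with $t=2k$ and $\varepsilon=1/(4k)$, and take a union bound over the agents. In each round, whatever happened before, with probability at least $1/2$ the set $V^{2k}(R)$ of every agent has weight at most $w(S)/(4k)$. Suppose that this happens and that we reach Step~3. Then $w(V)\le w(S)/(4k)$, because $V\subseteq V^{2k}(R)$. Also $w(Z)\le w(S)/(4k)$, because $Z$ consists of at most $2k$ items outside $H$. So a doubling occurs.

It follows that, without the limit on the number of rounds, the procedure would stop after at most $2(6k\ln m+1)$ rounds in expectation. By Markov's inequality, it records a set within the limit with probability at least $1-1/m$. Since $|H|\le8k^2$, the expected size of the output is at most
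\[
\min\{m,\ 8k^2+2s\}+1=O\bigl(\min\{m,k^2\}+k\ln(2n)\bigr)=O(\sqrt m+\ln n)\cdot k.\qedhere
\]
\end{proof}

We now show that the square root in these guarantees is unavoidable. For one agent, so is the constant in Theorem~\ref{thm:few}.

\begin{theorem}\label{thm:gslower}
Let $L=L(m)$ satisfy $L\to\infty$ and $L=o(m)$. Any algorithm that makes at most $e^L$ queries has ratio at least $(1-o(1))\sqrt{m/(2L)}$, even for one agent with a gross substitutes utility.
\end{theorem}

In particular, no algorithm with polynomially many queries has ratio $o(\sqrt{m/\ln m})$. By duplicating the agent, the same holds for every constant number of agents. Furthermore, suppose that the query budget $Q$ satisfies $\ln Q=\omega(\ln m)$ and $\ln Q=o(m)$. Then we may apply Theorem~\ref{thm:few} with $L=\ln Q-O(\ln m)$, and the two theorems show that the best ratio for one agent is $(1+o(1))\sqrt{m/(2\ln Q)}$.

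Here and in the next section, we use the following pair of matroids; compare \cite{SF11,GHIM09}. Let $1\le b\le k\le\ell$, let $E$ be a set of $\ell$ items, and let $A$ be a uniformly random subset of $E$ of size $k$. For $X\subseteq E$, define
\begin{equation}\label{eq:ranks}
r_0(X)=\min\{|X|,k\}\qquad\text{and}\qquad r_A(X)=\min\{|X|,\ k,\ k-b+|X\cap A|\}.
\end{equation}
Both are rank functions of transversal matroids. They count the items of $X$ that can be placed in $k$ slots, where for $r_A$ we reserve $b$ of the slots for items of $A$. Note that $r_A(A)=k$ and $r_A(E\setminus A)\le k-b$.

For a fixed $X\subseteq E$, choose a set $X'\subseteq E$ of size $k$ that either contains $X$ or is contained in $X$. If $|X'\cap A|\ge b$, then $X'$ is independent for $r_A$, and so $r_A(X)=r_0(X)$. Hence
\begin{equation}\label{eq:differ}
\Pr[r_A(X)\ne r_0(X)]\le\Pr\bigl[|X'\cap A|\le b-1\bigr].
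\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gslower}]
Let $\ell=\lfloor m/2\rfloor$, $b=1$, and $k=\bigl\lceil(\ell(L+\sqrt L))^{1/2}\bigr\rceil$. We have $k=o(m)$, so $k\le\ell$ for large $m$. Fix $E\subseteq S$ of size $\ell$. For $r\in\{r_0,r_A\}$, consider the gross substitutes utility
\[
u(T)=m\cdot r(T\cap E)+|T|.
\]

If $r=r_A$, then $u(A)=mk+k$ and $u(S\setminus A)\le m(k-1)+m-k$, so the optimum is at most $k$. If $r=r_0$ and $|T|\le\ell-k$, then $|E\setminus T|\ge k$ and $|T|<m/2$, so
\[
u(S\setminus T)=mk+m-|T|>mk+|T|\ge u(T).
\]
In this case the optimum exceeds $\ell-k$.

By \eqref{eq:differ}, a fixed query distinguishes the two utilities with probability at most
\[
\Pr[X'\cap A=\emptyset]\le(1-k/\ell)^k\le e^{-k^2/\ell}\le e^{-L-\sqrt L}.
\]
Lemma~\ref{lem:hide} now shows that the ratio is at least
\[
\bigl(1-e^{-\sqrt L}\bigr)\frac{\ell-k}{k}=(1-o(1))\sqrt{\frac m{2L}}.\qedhere
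\]
\end{proof}

The utilities in this proof have a simple interpretation. An item earns $m+1$ if it is placed in one of $k$ shared slots for which it is eligible, and it earns $1$ in a slot of its own. Theorem~\ref{thm:gslower} therefore holds already for assignment utilities (the class OXS of \cite{LLN06}), when these are accessed through a value oracle.

\section{Matroid Rank Utilities}\label{sec:matroid}

The preceding lower bound uses marginal values of very different sizes. In this section, each $u_i$ is a matroid rank function, so that all marginal values are $0$ or $1$. One agent is then easy to satisfy: a basis of her matroid is agreeable to her, and by submodularity every set agreeable to her has at least half as many items as a basis. Taking one basis per agent gives the ratio $2n$. We show that the right answer is about $\sqrt n$.

\begin{theorem}\label{thm:matroid}
For matroid rank utilities, there is a deterministic algorithm with running time $\poly(n,m)$ and ratio $\sqrt n+O\bigl(n^{1/4}\sqrt{\ln(2n)}\bigr)$.
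\end{theorem}

The algorithm rounds a linear program in three steps. The first makes the chosen set valuable, the second makes the remaining set poor, and the third closes the gap that is left for each agent separately.

\begin{proof}
Let $k=\OPT$; this number is used only in the analysis. Consider the following linear program in the variables $x\in[0,1]^S$ and $\rho\in[0,m]^n$:
\begin{align}
\text{minimize }\quad&x(S)\notag\\
\text{subject to }\quad&u_i(X)+x(S\setminus X)\ge\rho_i&&\text{for all $i$ and all $X\subseteq S$,}\label{eq:lp1}\\
&|I|-x(I)\le\rho_i&&\text{for all $i$ and all $I$ independent for $u_i$.}\label{eq:lp2}
\end{align}
If $A$ is agreeable, then its indicator vector together with $\rho_i=u_i(A)$ is feasible. Indeed, $u_i(A)\le u_i(X)+|A\setminus X|$, and $|I\setminus A|\le u_i(S\setminus A)\le u_i(A)$. We can separate over \eqref{eq:lp1} by submodular minimization and over \eqref{eq:lp2} by the greedy algorithm. Hence an optimal solution $(x,\rho)$ can be found in polynomial time \cite{GLS88}. It satisfies $\rho_i\le x(S)\le k$, where the first inequality is \eqref{eq:lp1} with $X=\emptyset$.

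Fix rational parameters $a,\gamma\in(0,1/4]$, and let $q_i=\lceil\rho_i-\gamma\rceil$. Then
\[
0\le q_i\le k\qquad\text{and}\qquad q_i-1+\gamma<\rho_i\le q_i+\gamma.
\]

(Step 1) We find a set $R$ with $u_i(R)\ge q_i$ for all $i$. Let $d_i=\max\{0,q_i-u_i(R)\}$ and $\Phi=\sum_id_i$. Starting from $R=\emptyset$, we repeatedly add an item that decreases $\Phi$ the most, until $\Phi=0$. Suppose that $d_i\ge1$, and let $F_i$ be the closure of $R$ in the matroid of agent $i$. Every item outside $F_i$ would decrease $d_i$ by one, and \eqref{eq:lp1} gives
\[
x(S\setminus F_i)\ge\rho_i-u_i(R)>d_i-1+\gamma\ge\gamma d_i.
\]
Summing over these agents and using $x(S)\le k$, we see that some item decreases $\Phi$ by at least $\gamma\Phi/k$. By integrality, the decrease is also at least one. Initially $\Phi\le nk$, so $\Phi\le k$ after $\lceil k\ln n/\gamma\rceil$ additions, and at most $k$ more are needed. Thus $|R|\le k(2+\ln n/\gamma)$.

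(Step 2) For a threshold $\theta\in[0,1]$, we add the set $H_\theta=\{y:x_y>\theta\}$. Let $f_i(\theta)=u_i(S\setminus H_\theta)$ and $g_i(\theta)=\max\{0,f_i(\theta)-q_i\}$. Both functions are nondecreasing and take integer values.

(Step 3) For each agent $i$, we add items that increase her rank until it is at least $f_i(\theta)$. This takes at most $g_i(\theta)$ items.

The resulting set $T_\theta$ is agreeable, since $u_i(S\setminus T_\theta)\le f_i(\theta)\le u_i(T_\theta)$ for every $i$. There are at most $m+1$ distinct sets $H_\theta$, so we try them all and output the smallest $T_\theta$. It suffices to bound $\Ex[|T_\theta|]$ when $\theta$ is uniform on $[0,a]$. Clearly $\Ex[|H_\theta|]\le x(S)/a\le k/a$. We claim that
\begin{equation}\label{eq:repair}
\Ex[g_i(\theta)]\le\frac{ak}{4(1-a-\gamma)}\qquad\text{for every }i.
\end{equation}

To prove this, build a basis $I$ for agent $i$ greedily, scanning the items in nondecreasing order of $x_y$. Then $f_i(\theta)=|\{y\in I:x_y\le\theta\}|$ for every $\theta$, and \eqref{eq:lp2} gives
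\[
\int_0^1f_i(\theta)\,d\theta=|I|-x(I)\le q_i+\gamma.
\]
If $g_i$ vanishes on $[0,a)$, then \eqref{eq:repair} is trivial. Otherwise, let $\tau=\inf\{\theta:g_i(\theta)\ge1\}<a$, and let $\bar g\ge1$ be the average of $g_i$ over $[\tau,1]$. Restricting the integral to this interval, we obtain
\[
(1-\tau)(q_i+\bar g)\le q_i+\gamma\le q_i+\gamma\bar g,
\qquad\text{so}\qquad
\bar g\le\frac{\tau q_i}{1-\tau-\gamma}\le\frac{\tau k}{1-a-\gamma}.
\]
Since $g_i$ is nondecreasing, its average over $[\tau,a]$ is at most $\bar g$. Hence $\Ex[g_i(\theta)]\le(a-\tau)\bar g/a$, and \eqref{eq:repair} follows from $\tau(a-\tau)\le a^2/4$.

Altogether, the ratio is at most
\[
2+\frac{\ln n}{\gamma}+\frac1a+\frac{na}{4(1-a-\gamma)}.
\]
For large $n$, we take $a=2/\lceil\sqrt n\rceil$ and $\gamma=\Theta(n^{-1/4}\sqrt{\ln n})$. The ratio is then at most $\sqrt n+O(1+\gamma\sqrt n+\ln n/\gamma)$, as required. For the finitely many remaining values of $n$, we take $a=\gamma=1/4$.
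\end{proof}

The leading constant in Theorem~\ref{thm:matroid} cannot be improved with subexponentially many queries.

\begin{theorem}\label{thm:matroidlower}
Let $n\ge1$, $0<\varepsilon<1$, and $m\ge16n/\varepsilon$. For $n$ agents with matroid rank utilities over $m$ items, any algorithm that makes at most $\varepsilon\exp\bigl(\varepsilon^2m/(64n)\bigr)$ queries has ratio at least
\[
(1-\varepsilon)^2\left(\sqrt n+\frac1{\sqrt n+1}\right).
\]
\end{theorem}

In our instance, all agents share one hidden set that satisfies them simultaneously. An algorithm that cannot find it must either take most of the shared items or compensate every agent with items that only she values. We choose the parameters so that these two options cost about the same.

\begin{proof}
Let $\sigma=\sqrt n+1$ and $\lambda=\sqrt n+1/\sigma$. Note that $2\le\sigma\le2\sqrt n$ and $\lambda=1+n/\sigma$. Define
\[
k=\left\lfloor\frac m{4\sigma}\right\rfloor,\qquad\ell=\lfloor\sigma k\rfloor,\qquad b=\left\lceil\frac{(1-\varepsilon)k}{\sigma}\right\rceil.
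\]
Then $k\ge m/(8\sigma)$, $\ell\ge2k$, $1\le b\le k$, and $\ell+2nb\le3\sigma k+2n\le m$. We may therefore choose disjoint sets $E,P_1,\dots,P_n\subseteq S$ with $|E|=\ell$ and $|P_i|=2b$. For $r\in\{r_0,r_A\}$ as in \eqref{eq:ranks}, give agent $i$ the utility
\[
u_i(T)=r(T\cap E)+\min\{|T\cap P_i|,b\}.
\]
This is the rank function of a direct sum of matroids, with all items outside $E\cup P_i$ as loops.

(Planted instance) If $r=r_A$, then $u_i(A)=k$ and $u_i(S\setminus A)\le(k-b)+b=k$ for every $i$. So the optimum is at most $k$.

(Unplanted instance) Suppose that $r=r_0$ and that $T$ is agreeable. Writing $t=|T\cap E|$ and $p_i=|T\cap P_i|$, we have
\[
0\le u_i(T)-u_i(S\setminus T)=\min\{t,k\}-\min\{\ell-t,k\}+p_i-b.
\]
If $t\le\ell-k$, then $p_i\ge b+\max\{0,k-t\}$ for every $i$, and so
\[
|T|\ge k+nb\ge(1-\varepsilon)\lambda k.
\]
If $t>\ell-k$, then $p_1\ge b+\ell-t-k$, and so
\[
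|T|\ge\ell-k+b\ge\sqrt n\,k-1+\frac{(1-\varepsilon)k}{\sigma}\ge(1-\varepsilon)\lambda k,
\]
where the last step uses $\varepsilon\sqrt n\,k\ge\varepsilon m/16\ge1$. Hence the optimum is at least $(1-\varepsilon)\lambda k$.

A query $T$ distinguishes the two instances only if $r_A(T\cap E)\ne r_0(T\cap E)$. The random variable $|X'\cap A|$ in \eqref{eq:differ} is hypergeometric with mean
\[
\mu=\frac{k^2}{\ell}\ge\frac k\sigma\ge\frac m{32n},
\]
and $b-1<(1-\varepsilon)\mu$. The Chernoff bound, which remains valid for sampling without replacement \cite{Hoe63}, shows that this variable is at most $(1-\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/2}\le\exp(-\varepsilon^2m/(64n))$. The theorem now follows from Lemma~\ref{lem:hide}.
\end{proof}

For fixed $n$ and sufficiently small $\varepsilon$, the bound exceeds $\sqrt n$, so the ratio $\sqrt n$ requires $2^{\Omega(m)}$ queries. At the other extreme, given any polynomial bound on the number of queries, we can take $\varepsilon=1/2$ and $n=\lfloor cm/\ln m\rfloor$ for a small enough constant $c>0$. This shows that with many agents, the lower bound $\Omega(\sqrt{m/\ln m})$ holds already for matroid rank utilities.

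\section{Submodular Utilities}\label{sec:sub}

One might ask whether the algorithms of Section~\ref{sec:gs} really need more than submodularity. They do. The following proof combines a variant of the construction in \cite{MS17} with the known fact that a strictly monotonic preference has a submodular representation \cite{CE08}.

\begin{theorem}\label{thm:sub}
Let $k$ be an integer with $1\le k<m/2$. Any algorithm that makes at most $2^{k-1}$ queries has ratio at least $m/(4k)$, even for one agent with a submodular utility.
\end{theorem}

\begin{proof}
Let $A$ be a uniformly random subset of $S$ of size $k$. Let $f_0(T)$ be the indicator of $|T|\ge m/2$. Let $f_A(T)=1$ if $A\subseteq T$, or if $|T|\ge m/2$ and $T\cap A\ne\emptyset$, and let $f_A(T)=0$ otherwise. For $f\in\{f_0,f_A\}$, define
\[
h(T)=|T|+m\cdot f(T)\qquad\text{and}\qquad u(T)=1-2^{-h(T)}.
\]
The function $h$ takes integer values and is strictly increasing. So for $X\subsetneq Y$ and $y\notin Y$,
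\[
u(X+y)-u(X)\ge2^{-h(X)-1}\ge2^{-h(Y)}\ge u(Y+y)-u(Y),
\]
which shows that $u$ is submodular.

If $f=f_0$, every agreeable set has size at least $m/2$. If $f=f_A$, then $h(A)=m+k$ and $h(S\setminus A)=m-k$, so $A$ is agreeable. The two utilities differ at $T$ only if $|T|<m/2$ and $A\subseteq T$, or $|T|\ge m/2$ and $A\subseteq S\setminus T$. For fixed $T$, this has probability at most $2^{-k}$. We conclude by Lemma~\ref{lem:hide}.
\end{proof}

Taking $k=\Theta(\ln m)$, we see that the ratio $O(m/\ln m)$ of \cite{MS19} is optimal in polynomial time even for submodular utilities.

\section{Conclusion}

We have studied how well the smallest agreeable set can be approximated with a value oracle when items are substitutes. The logarithmic ratio for additive utilities fails already for matroid rank utilities, where the best polynomial time ratio in terms of $n$ is $(1+o(1))\sqrt n$. The ratio $\Theta(m/\ln m)$ for general utilities cannot be improved under submodularity. Under gross substitutes, it improves to $\Theta(\sqrt{m/\ln m})$ for a constant number of agents, and the ratio $O(\sqrt m+\ln n)$ is achievable for any number of agents.

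Three questions remain. First, for polynomially many agents with gross substitutes utilities, our bounds differ by a factor of order $\sqrt{\ln m}$, and we do not know whether either is tight. Second, both algorithms in Section~\ref{sec:gs} are randomized, and it is unclear whether deterministic algorithms can match them. Third, our lower bounds concern the oracle model. Better ratios may be possible when the utilities are described explicitly, for instance by bipartite graphs or by matrices over a finite field.

\appendix

\section{Best Subsets under Gross Substitutes}\label{app:gs}

In this appendix, we derive Lemma~\ref{lem:gs} from the exchange properties.

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
Introduce a set $D$ of $t+1$ null items. For $Y\subseteq S$ and $j\le t+1$, the value $u^j(Y)$ is the maximum of $u$ over the subsets of $Y\cup D$ with exactly $j$ items. We call a maximizer \emph{$j$-optimal for $Y$}.

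(a) We may assume that $t\le m$. Let $B$ be $(j-1)$-optimal and $C$ be $j$-optimal for $X$. By Lemma~\ref{lem:exchange}(a), some $z\in C\setminus B$ satisfies $u(B)+u(C)\le u(B+z)+u(C-z)$. Since $u(C-z)\le u(B)$, the set $B+z$ is $j$-optimal for $X$. Hence $t$ greedy steps produce a $t$-optimal set, from which we discard the null items.

(b) Let $X\subseteq Y\subseteq S$ and $y\in S\setminus Y$. We must show that
\[
u^t(X)+u^t(Y+y)\le u^t(X+y)+u^t(Y).
\]
Let $B$ be $t$-optimal for $X$ and $C$ be $t$-optimal for $Y+y$. If $y\notin C$, then $u^t(Y+y)=u^t(Y)$ and we are done. Otherwise, Lemma~\ref{lem:exchange}(b) gives $z\in B\setminus C$ with
\[
u(B)+u(C)\le u(B-z+y)+u(C-y+z)\le u^t(X+y)+u^t(Y).
\]

(c) Let $B$ be $(t-1)$-optimal for $X$ and $C$ be $(t+1)$-optimal for $X+y$. Lemma~\ref{lem:exchange}(a) gives $z\in C\setminus B$ with $u(B)+u(C)\le u(B+z)+u(C-z)$. The sets $B+z$ and $C-z$ both consist of $t$ items of $(X+y)\cup D$, and at least one of them is contained in $X\cup D$. Hence
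\[
u^{t-1}(X)+u^{t+1}(X+y)\le u^t(X)+u^t(X+y),
\]
that is, $\delta_{t+1}(X+y)\le\delta_t(X)$. Taking $y\in X$ gives $\delta_{t+1}(X)\le\delta_t(X)$ for nonempty $X$, and this inequality is trivial for $X=\emptyset$.

Finally, let $B$ be $(t-1)$-optimal for $X+y$ and $C$ be $t$-optimal for $X$. Lemma~\ref{lem:exchange}(a) gives $z\in C\setminus B$ with
\[
u^{t-1}(X+y)+u^t(X)\le u(B+z)+u(C-z)\le u^t(X+y)+u^{t-1}(X),
\]
that is, $\delta_t(X)\le\delta_t(X+y)$.
\end{proof}

\end{document}
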